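# Age-Based Max-Weight Scheduling of FIFO Queues with Bernoulli Arrivals: A Sharp Heavy-Traffic Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A base station sends $N$ Bernoulli packet streams over unreliable channels and keeps one FIFO queue per stream. Kadota and Modiano proposed an Age-Based Max-Weight policy for this network, but evaluated it on FIFO queues only by simulation. We ask how this policy, with ties broken in a fixed order, divides the backlog among the streams. This division governs the Age of Information (AoI).

Let the load be $1-\varepsilon$, with $\varepsilon\to0$, and scale the channel reliabilities by $\delta$, keeping $N$, the priorities and the traffic mix fixed. Unless all streams have the same ratio of priority to load, the policy with its original tuning is asymptotically optimal if and only if $\varepsilon/\delta\to0$. When $\delta/\varepsilon\to0$, state space collapse fails and the ratios between the ages remain random. We find the exponent governing how often one stream holds nearly all the backlog. For two streams we find the exact limit law, which involves a Dickman distribution when the streams are identical. We also show that, at every fixed load below one, there are weighted two-stream networks in which the policy loses an arbitrarily large factor to the best stationary randomized policy.

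## 1 INTRODUCTION

Monitoring and control applications need recent data at their destinations. The Age of Information (AoI) [2] quantifies this need. If the newest packet delivered before time $t$ was generated at time $\tau^D(t)$, the age is $h(t)=t-\tau^D(t)$.

In [1], Kadota and Modiano study a Base Station (BS) that serves several streams with random arrivals. Their Max-Weight policy transmits the Head-of-Line (HoL) packet with the largest weighted age reduction $h_i(t)-z_i(t)$, where $z_i(t)$ is the time the packet has spent in the system. For two disciplines that drop old packets, they prove that it does no worse than the Optimal Stationary Randomized policy. For First-In First-Out (FIFO) queues, their simulations suggest the same.

On FIFO queues, however, the weight $h_i-z_i$ is the gap between the arrival of the HoL packet and that of its predecessor. *It does not grow while the packet waits.* For example, take two identical streams with $(h_1,z_1)=(1000,999)$ and $(h_2,z_2)=(5,3)$. The policy serves stream 2, and stream 1 cannot move until queue 2 empties or shows an equally small gap. A single packet can thus hold back a long queue. This raises the question of where the backlog goes, and what that costs in AoI.

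AoI with FIFO queues has been analyzed under randomized scheduling in [3], and peak age under static priorities in [5]. Later guarantees for Age-Based Max-Weight, such as [6, 7], concern queues that keep only the newest packet. In heavy traffic, queue-length-based Max-Weight exhibits *state space collapse* under resource pooling: the total workload determines the individual queues [8, 9]. Exhaustive polling is a classical exception, in which the division of work follows a deterministic cycle [10]. Long waits caused by fixed random priorities appear in Barabási's task-list model [11].

The closest works are [1] and [4]. In [4], Joo and Eryilmaz give a heavy-traffic analysis for FIFO queues, using a different definition of age and a scheduler that combines age with inter-arrival times. We know of no earlier performance guarantee or limit theorem for the FIFO policy of [1].

**We determine when this policy is optimal in heavy traffic, and describe a regime in which it divides the backlog at random.** Let the load be $1-\varepsilon\to1$ and the reliabilities be of order $\delta$, with the other parameters fixed and ties broken in a fixed order. We prove the following.

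1. With the tuning of [1], the policy is within a factor $1+O(\sqrt\varepsilon+\varepsilon/\delta)$ of optimal. If $\varepsilon/\delta\not\to0$, it is not asymptotically optimal, unless all streams have the same ratio of priority to load (Theorem 5).
2. If $\delta/\varepsilon\to0$, the scaled ages converge to an exponential variable times an independent, nondegenerate random vector (Theorem 8). For two streams we compute its law (Theorem 9). In this limit, one of two *identical* destinations is over nine times staler than the other more than 41% of the time.

We also show that the comparison with randomized policies in [1] does not extend to FIFO queues, even up to a constant factor (Theorem 3).

Sec. 2 sets up the model and Sec. 3 finds the optimal AoI in heavy traffic. Sec. 4 gives the performance of Max-Weight, Sec. 5 develops the limit law, and Sec. 6 concludes. The longer proofs are in the appendices.

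## 2 SYSTEM MODEL

We use the FIFO model of [1] with $N\ge2$ streams and initially empty queues. In each slot, a packet of stream $i$ arrives with probability $\lambda_i$. The BS then transmits at most one HoL packet, and a transmission of stream $i$ succeeds with probability $p_i$. Arrivals and channel states are independent across streams and slots. Let $\rho_i=\lambda_i/p_i$ and $\rho=\sum_i\rho_i=1-\varepsilon<1$.

The *gap* of a packet is the number of slots since the previous arrival in its stream. Its *size* is the number of transmissions it needs, which the BS does not know in advance. Gaps and sizes are independent geometric variables on $\{1,2,\dots\}$, with parameters $\lambda_i$ and $p_i$.

### 2.1 Age of Information and Workload

The age of destination $i$ is $h_i(t)=t-\tau_i^D(t)$, where $\tau^D_i(t)$ is the arrival slot of the last packet delivered before slot $t$, and $h_i(1)=1$. Given priorities $w_i>0$, the cost of a policy $\pi$ is
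$$\mathbb E[J^\pi]=\limsup_{T\to\infty}\frac1{TN}\sum_{t=1}^T\sum_{i=1}^Nw_i\,\mathbb E[h_i(t)].$$
Its infimum over non-anticipative policies is $\mathbb E[J^*]$.

Let $V_i(t)$ be the total remaining size in queue $i$ after the arrivals of slot $t$, and let $V=\sum_iV_i$. Every work-conserving policy gives
$$V(t+1)=(V(t)-1)^++B(t+1),\tag{1}$$
where the arriving work $B$ has mean $\rho$ and variance $\sigma^2=\sum_i\rho_i(2/p_i-1-\rho_i)$. In steady state $\mathbb P(V=0)=\varepsilon$, and squaring (1) gives the mean workload
$$n:=\mathbb E[V]=\frac{\sigma^2}{2\varepsilon}+\frac\rho2.\tag{2}$$

### 2.2 Scheduling Policies

A Stationary Randomized policy selects stream $i$ with a fixed probability $\mu_i$. If $\mu_i>\rho_i$, the mean age of stream $i$ is at most
$$\frac1{p_i\mu_i}+\frac1{\lambda_i}+\Big(\frac{\lambda_i}{p_i\mu_i}\Big)^2\frac{1-p_i\mu_i}{p_i\mu_i-\lambda_i}.\tag{3}$$
This expression, from [3] and [1, Sec. 4.3], is exact up to a one-slot counting convention. The best such policy is denoted by $R^F$. Since it is stable, its probabilities satisfy $\rho_i<\mu_i^F\le\rho_i+\varepsilon$.

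The Max-Weight policy $MW^F$ serves the nonempty queue with the largest value of
$$\alpha_i\,(h_i(t)-z_i(t))=\alpha_i\times(\text{gap of the HoL packet}).$$
Here $\alpha_i>0$ is the coefficient $\beta_ip_i$ of [1]. Throughout, ties are broken by a fixed order of the streams. The *standard tuning*, used in [1], is $\alpha_i=w_i/\mu_i^F$.

### 2.3 Heavy Traffic

Fix $N$, the priorities $w_i$, numbers $\bar p_i\in(0,1]$, and load fractions $r_i>0$ with $\sum_ir_i=1$. A *heavy-traffic sequence* is a sequence of networks with
$$p_i=\delta\bar p_i,\qquad \rho_i=(1-\varepsilon)r_i,\qquad\varepsilon\to0,$$
where $\delta\in(0,1]$ may vary arbitrarily. Constant $\delta$ means fixed channels. Small $\delta$ approximates the continuous-time model with Poisson arrivals and exponential service. By (2), $n=\Theta(1/(\delta\varepsilon))$. Implied constants do not depend on $\varepsilon$ or $\delta$.

A tuning is *regular* if, after a common rescaling, $\alpha_i\to\bar\alpha_i\in(0,\infty)$ for all $i$. Every fixed tuning is regular. So is the standard tuning, with $\bar\alpha_i=w_i/r_i$.

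## 3 LOWER BOUND

In this section, we relate age to workload and obtain a lower bound that is tight in heavy traffic.

**Proposition 1.** *For every non-anticipative policy, stream $i$, slot $t$ and $\eta\in(0,1)$,*
$$\big|\rho_i\mathbb E[h_i(t)]-\mathbb E[V_i(t)]\big|\le\eta\rho_i\mathbb E[h_i(t)]+\frac1{2\eta p_i}.\tag{4}$$

*Proof.* Extend the arrivals to all integer slots. Let $A(k)$ count those of stream $i$ in slots $t-k+1,\dots,t$. Under FIFO, the queue length is $Q_i(t)=A(h_i(t))$. Hence
$$\pm(Q_i(t)-\lambda_ih_i(t))\le\eta\lambda_ih_i(t)+\sup_{k\ge0}\{\pm(A(k)-\lambda_ik)-\eta\lambda_ik\}.\tag{5}$$
Kingman's inequality [12] states that a random walk with step mean $-d<0$ and step variance $v$ has expected supremum at most $v/(2d)$. Each supremum in (5) therefore has mean at most $1/(2\eta)$. Remaining sizes are memoryless, so $\mathbb E[Q_i(t)]=p_i\mathbb E[V_i(t)]$. Take expectations and divide by $p_i$. ∎

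With inputs on all integer slots, the workload vanishes infinitely often in both directions. Running $MW^F$ between these slots defines its steady state. The initially empty network agrees with the steady state after a finite time. By (5) and $Q_i\le V$, the ages are uniformly integrable in $t$. We may therefore compute $\mathbb E[J^{MW^F}]$ in steady state.

**Theorem 2 (Optimal AoI).** *Let $c=\min_iw_i/\rho_i$. Along every heavy-traffic sequence,*
$$N\,\mathbb E[J^*]=c\,n\,(1+O(\sqrt\varepsilon)).$$

*Proof.* Take $\eta=\sqrt\varepsilon$ in (4), so that its last term is $O(n\sqrt\varepsilon)$. No policy has less workload than (1). Summing (4) over $i$ and using $w_i\ge c\rho_i$ gives the lower bound.

Now let $\pi$ be work-conserving and let $\ell$ be any stream. Write $\bar V_{-\ell}$ for the limit superior of the time average of $\sum_{i\ne\ell}\mathbb E[V_i(t)]$. Then (4) gives
$$N\,\mathbb E[J^\pi]\le(1+O(\sqrt\varepsilon))\frac{w_\ell}{\rho_\ell}\,n+O(\bar V_{-\ell}).\tag{6}$$
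Choose $\ell$ attaining $c$, and serve it only when all other queues are empty, as in the classical $c\mu$ rule. Applying (2) to the other streams gives $\bar V_{-\ell}=O(1/\delta)=O(\varepsilon n)$. ∎

If the ratios $w_i/r_i$ are all equal, summing (4) shows that every work-conserving policy is asymptotically optimal. Otherwise, an optimal policy must keep almost all the backlog in the streams with the smallest ratio.

## 4 PERFORMANCE OF THE MAX-WEIGHT POLICY

### 4.1 Comparison with the Randomized Policy

A packet with a large gap on a poor channel can obstruct a fast stream for a long time.

**Theorem 3.** *Fix $\rho\in(0,1)$ and an integer $K\ge2$. Consider two streams with $\rho_1=\rho_2=\rho/2$, $(p_1,p_2)=(1,1/K)$ and $(w_1,w_2)=(K,1)$. With the standard tuning,*
$$\mathbb E[J^{MW^F}]\ge\frac{\rho^4(1-\rho)}{768}\,K\;\mathbb E[J^{R^F}].$$

*Proof.* For $\mu_1=\mu_2=1/2$, expression (3) is at most $2/(p_i\rho(1-\rho))$. Hence $\mathbb E[J^{R^F}]\le2K/(\rho(1-\rho))$.

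The standard tuning has $\alpha_1<1/\lambda_2$ and $\alpha_2>1$. Call a packet of stream 2 *obstructing* if its gap is at least $1/\lambda_2$ and its size is at least $K$. This has probability at least $\frac14\cdot\frac13$. Since the network is stable, obstructing packets reach the HoL at rate at least $\lambda_2/12$.

Suppose one does so in slot $t_0$. This event depends only on stream 2 and on the arrivals of stream 1 before $t_0$. So, with conditional probability $\lambda_1^2$, stream 1 has arrivals in both slots $t_0$ and $t_0+1$. The second of these has weight $\alpha_1$ and cannot be sent before slot $t_0+K$. Then $h_1(t_0+j)\ge j$ for $1\le j\le K$.

These intervals are disjoint for different obstructing packets. Thus the mean of $h_1$ is at least $(\lambda_2/12)\lambda_1^2K^2/2=\rho^3K/192$, and $\mathbb E[J^{MW^F}]\ge\rho^3K^2/384$. ∎

### 4.2 The Heavy-Traffic Threshold

Let $\ell$ be the stream with the smallest $\alpha_i$. If there are several, take the last in the tie-breaking order. A packet of stream $\ell$ with gap 1 is sent only when all other queues are empty. This keeps those queues short.

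**Proposition 4.** *For every network with $\rho<1$ and every tuning, $MW^F$ satisfies*
$$\bar V_{-\ell}\le\frac4{\rho_\ell\,p_{\min}^2},\qquad p_{\min}=\min_ip_i.$$

*Proof.* See Appendix A. ∎

**Theorem 5 (Threshold).** *Consider a heavy-traffic sequence.*

*(a) With the standard tuning,*
$$\mathbb E[J^{MW^F}]\le\big(1+O(\sqrt\varepsilon+\varepsilon/\delta)\big)\,\mathbb E[J^*].$$

*(b) If $\varepsilon/\delta\not\to0$ and the ratios $w_i/r_i$ are not all equal, then every regular tuning has*
$$\limsup\ \mathbb E[J^{MW^F}]/\mathbb E[J^*]>1.$$

*Proof of (a).* The bounds on $\mu_i^F$ give $\alpha_\ell\le\alpha_i\le w_i/\rho_i$ for all $i$. They also give
$$w_\ell/\rho_\ell\le\alpha_\ell(1+\varepsilon/\rho_\ell)\le c\,(1+O(\varepsilon)).$$
By Proposition 4, $\bar V_{-\ell}=O(\delta^{-2})=O(n\varepsilon/\delta)$. Substitute both bounds into (6) and apply Theorem 2. ∎

In particular, the policy of [1] is heavy-traffic optimal for fixed channels.

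The threshold has a simple meaning. The backlog contains about $1/\varepsilon$ packets, and a fraction of order $\delta$ of them have gap 1. When $\delta/\varepsilon$ stays bounded, these packets are too rare to keep the other queues short. Next, we study this case and prove part (b).

## 5 THE RANDOM HEAVY-TRAFFIC LIMIT

Throughout this section, the network is in steady state, the tuning is regular, and the heavy-traffic sequence satisfies $\delta/\varepsilon\to\kappa\in[0,\infty)$. Define
$$\nu_i=\frac{(r_i\bar p_i)^2/\bar\alpha_i}{\sum_j(r_j\bar p_j)^2/\bar\alpha_j},\qquad H=\frac1{\min_jr_j},\qquad\Lambda=n\sum_j\frac{\lambda_j^2}{\alpha_j}.$$
For the standard tuning, $\nu_i$ is proportional to $r_i^3\bar p_i^2/w_i$.

### 5.1 Limit Paths

Represent a packet of stream $i$ by the *mark* $(i,s,x)$. Its *position* $s$ is its arrival slot divided by $n$. Its *level* $x$ is $\Lambda\alpha_i$ times its gap. The policy serves a HoL packet of highest level.

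The spacing $\Lambda\alpha_i$ between levels converges to a number $d_i$, which is zero exactly when $\kappa=0$. Let $\mathcal P$ consist of independent Poisson processes of marks, one per stream. The intensity for stream $i$ on $\mathbb R\times[0,\infty)$ is $\nu_i\,ds\,m_i(dx)$. Here $m_i$ is Lebesgue measure if $\kappa=0$, and otherwise puts mass $d_i$ on each of $d_i,2d_i,\dots$

**Definition 6 (Limit path).** A limit path for $\mathcal P$ with workload $W>0$ consists of nondecreasing functions $\tau_i:\mathbb R\to\mathbb R$, and a *passage time* $t_b$ for every mark $b$, such that:

* **(P1)** $\tau_i(t)\le t$ and $\sum_ir_i(t-\tau_i(t))=W$ for all $t$.
* **(P2)** If $b=(i,s,x)$, then $\tau_i(t_b)=s$.
* **(P3)** If $b=(i,s,x)$ and $j\ne i$, then either $\tau_j(t_b)=t_b$, or $\tau_j(t_b)$ is the position of a mark $b'$ of stream $j$ with level at most $x$ and $t_{b'}\ge t_b$.

The scaled age of stream $i$ is $t-\tau_i(t)$, which is at most $HW$ by (P1). We call queue $i$ *empty* when this age is zero.

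**Proposition 7.** *Let $W$ be exponential with mean 1 and independent of $\mathcal P$. The networks can be coupled with $(W,\mathcal P)$ so that the following holds almost surely. Every subsequence has a further subsequence along which the functions $\tau_i^D(\lfloor nt\rfloor)/n$ converge locally uniformly to a limit path for $\mathcal P$ with workload $W$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 5(b).* Pass to a subsequence with $\delta/\varepsilon\to\kappa<\infty$, and choose $i$ with $w_i/r_i$ not minimal. Let $E$ be the event that stream $i$ has a mark $b$ such that:

* its position $s$ lies in $(-W/r_i,\,-W/(2r_i))$; and
* every mark of another stream with position in $[-2HW,0]$ has a higher level.

This event has positive probability.

On $E$, suppose that a limit path has $t_b\le0$. Then $t_b\in[s,0]$, so every $\tau_j(t_b)$ lies in $[-2HW,0]$. By (P3), all other queues are empty at $t_b$. Now (P1) gives $W=r_i(t_b-s)<W$, a contradiction. Hence $t_b>0$, and so $-r_i\tau_i(0)\ge W/2$ on $E$.

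By Proposition 7 and Fatou's lemma, $\liminf\rho_i\mathbb E[h_i]/n>0$. Also,
$$N\,\mathbb E[J^{MW^F}]\ge c\sum_j\rho_j\mathbb E[h_j]+(w_i/\rho_i-c)\,\rho_i\mathbb E[h_i].$$
The sum is $n(1+o(1))$ by (4), so Theorem 2 completes the proof. ∎

### 5.2 Networks with $N$ Streams

When $\kappa=0$, the limit path is unique and its law is scale invariant.

**Theorem 8 (No state space collapse).** *Suppose $\varepsilon\to0$, $\delta/\varepsilon\to0$ and the tuning is regular. There is a random vector $Y\ge0$ with $\sum_iY_i=1$, independent of $W$, such that*
$$\big(r_ih_i/n\big)_{i=1}^N\ \Longrightarrow\ W\,Y,$$
*and the means converge. The law of $Y$ depends only on $(r,\nu)$. For every $i$ and $\eta\in(0,1]$,*
$$\frac{1-2^{-\nu_i}}{1+2H}\Big(\frac\eta2\Big)^{1-\nu_i}\le\mathbb P(Y_i\ge1-\eta)\le(4H\eta)^{1-\nu_i}.\tag{7}$$

*Proof.* See Appendix C. ∎

The variable $Y_i$ is the share of the workload held by stream $i$. **In this regime every stream, whatever its priority, holds nearly all the backlog for a positive fraction of the time.** The ratio of $\mathbb E[J^{MW^F}]$ to $\mathbb E[J^*]$ tends to $\sum_i(w_i/r_i)\mathbb E[Y_i]\big/\min_i(w_i/r_i)$.

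### 5.3 Networks with Two Streams

For $N=2$, the law of $Y$ depends only on $\nu$, and we can compute it.

**Theorem 9 (Exact law).** *Let $N=2$ in Theorem 8. Let $(g_1,g_2)$ be the unique entire solution of*
$$ug_1'(u)=\nu_2\big(e^{-\nu_2u}g_2(u)-g_1(u)\big),\qquad ug_2'(u)=\nu_1\big(e^{-\nu_1u}g_1(u)-g_2(u)\big)\tag{8}$$
*with $g_1(0)=g_2(0)=1$. Then, for $0<y<1$,*
$$\mathbb P(Y_1\le y)=\nu_2+\nu_1\nu_2\int_0^\infty\Big[g_1(u)e^{-\nu_1u(1-y)}-g_2(u)e^{-\nu_2uy}\Big]\frac{du}u.\tag{9}$$

*Proof.* See Appendix D. ∎

Let $D=\sum_{k\ge1}(U_1\cdots U_k)^2$, where the $U_k$ are independent and uniform on $(0,1)$. This is the generalized Dickman variable with parameter $1/2$ [18]. Its Laplace transform is $\mathbb E[e^{-vD}]=e^{-\mathrm{Ein}(v)/2}$, where $\mathrm{Ein}(v)=\int_0^v(1-e^{-s})\,ds/s$.

**Corollary 10.** *In Theorem 9, suppose $\nu_1=\nu_2$, as for two identical streams with equal coefficients. Then, for $0<y<1$,*
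$$\mathbb P(Y_1\le y)=\frac12+\frac14\,\mathbb E\Big[\log\frac{D+y}{D+1-y}\Big]\ \ge\ \frac12\sqrt{\pi e^{-\gamma}y}\ >\ 0.664\sqrt y,$$
*where $\gamma$ is Euler's constant.*

*Proof.* The solution of (8) is $g_1(u)=g_2(u)=\mathbb E[e^{-uD/2}]$. The equality follows from (9) and Frullani's integral.

For the inequality, write $e^{-\mathrm{Ein}(v)/2}=e^{-\gamma/2}v^{-1/2}G(v)$, where $G(v)=\exp(-\frac12\int_v^\infty e^{-s}ds/s)<1$. The density $q$ of $Y_1$ satisfies
$$4e^{\gamma/2}q(y)-\sqrt{\pi/y}=\int_0^\infty v^{-1/2}\big[(G(v)-1)e^{-vy}+G(v)e^{-v(1-y)}\big]dv.$$
The right side increases with $y$. At $y=0$ its integrand is the derivative of $2\sqrt v\,(G(v)-1)$, which vanishes at $0$ and at $\infty$. Hence $q(y)\ge\frac14\sqrt{\pi e^{-\gamma}/y}$, and integration gives the bound. ∎

For identical streams, take $y=0.1$ and $y=0.01$ and use symmetry. In the limit, the larger age exceeds 9 times the smaller with probability above $0.41$. It exceeds 99 times the smaller with probability above $0.13$.

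## 6 CONCLUDING REMARKS

On FIFO queues, Age-Based Max-Weight is governed by the packets with the smallest gaps. If the backlog contains many packets of gap 1, the standard tuning moves it to a stream where it costs least. If it does not, and the streams differ in cost, no regular tuning is asymptotically optimal. A static priority rule is asymptotically optimal in both cases.

We have not found the law of $Y$ explicitly for $N\ge3$. In the critical case $\delta/\varepsilon\to\kappa\in(0,\infty)$, we proved suboptimality but did not identify a limit law.

## A PROOF OF PROPOSITION 4

Call a packet of stream $\ell$ with gap 1 a *unit packet*. Let $R(t)$ be the remaining size of all packets of stream $\ell$, arrived or not, that precede its first undelivered unit packet. We apply a quadratic drift argument, as in [9, 12], to
$$\Phi(t)=R(t)+\sum_{i\ne\ell}V_i(t).$$

Let $u(t)$ indicate that a packet other than a unit packet is transmitted in slot $t$. Let $d(t)$ indicate that a unit packet is delivered. Then
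$$\Phi(t+1)=\Phi(t)-u(t)+B'+d(t)L.\tag{10}$$
Here $B'$ is the work arriving to streams $i\ne\ell$ in slot $t+1$, and is independent of the other terms. The variable $L$ is the total size of the packets of stream $\ell$ strictly between its first packet undelivered at the start of slot $t$ and the next unit packet.

Events up to the end of slot $t$ do not depend on the packets behind that first undelivered packet. So $L$ is independent of those events. Adding one independent size to $L$ gives a geometric variable with mean $a=1/(\lambda_\ell p_\ell)$. Hence $\mathbb E[L]\le a$ and $\mathbb E[L^2]\le2a^2$.

There are two ways to have $u(t)=0$.

* A unit packet is transmitted. Then all other queues are empty, so $\Phi(t)=0$. In particular, $\Phi(t)d(t)=0$ always.
* The BS idles. Then $\Phi(t)=R(t)$, which is at most $L$ plus the size of a packet that has not yet arrived. Its conditional mean is at most $a$.

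Therefore $\mathbb E[\Phi(t)u(t)]\ge\mathbb E[\Phi(t)]-a\,\mathbb P(V(t)=0)$. Since $1-\mathbb E[B']=\rho_\ell+\varepsilon$, squaring (10) gives
$$\mathbb E[\Phi(t+1)^2-\Phi(t)^2]\le-2(\rho_\ell+\varepsilon)\mathbb E[\Phi(t)]+2a\,\mathbb P(V(t)=0)+C(t),$$
where
$$C(t)=\mathbb E[B'^2]+1+\big(2a\,\mathbb E[B']+2a^2\big)\mathbb E[d(t)].$$

Unit packets arrive at rate $\lambda_\ell^2$, and $\mathbb E[B'^2]\le2/p_{\min}$. The long-run average of $C(t)$ is thus at most
$$2/p_{\min}+1+2\rho_\ell(\rho-\rho_\ell)+2/p_\ell^2\le6/p_{\min}^2.$$
The long-run average of $\mathbb P(V(t)=0)$ is $\varepsilon$. Averaging the drift inequality over $t$ and using $a=1/(\rho_\ell p_\ell^2)$ yields
$$\bar V_{-\ell}\le\frac{a\varepsilon+3/p_{\min}^2}{\rho_\ell+\varepsilon}\le\frac4{\rho_\ell\,p_{\min}^2}.\qquad∎$$

## B PROOF OF PROPOSITION 7

Here $\delta\to0$, so $2\varepsilon n\sim\sigma^2\sim(2/\delta)\sum_ir_i/\bar p_i$.

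**Workload.** Let $\varphi(\theta)=\mathbb E[e^{-\theta B}]$. Stationarity in (1) gives
$$\mathbb E[e^{-\theta V}]=\frac{\varepsilon(1-e^{-\theta})\varphi(\theta)}{\varphi(\theta)-e^{-\theta}}.$$
We have $\mathbb E[B^2]-1\sim2\varepsilon n$ and $\mathbb E[B^3]=O(\delta^{-2})=o(\varepsilon n^2)$. For $\theta=v/n$ with $v>0$ fixed, Taylor expansion shows that the denominator is $\varepsilon\theta(1+v+o(1))$. Hence $V/n\Rightarrow W$.

The work arriving in one slot has variance $O(1/\delta)=o(n)$. Scale both time and work by $n$. By Kolmogorov's inequality, the cumulative work of stream $i$ converges in probability, locally uniformly, to a line of slope $r_i$. The scaled net input in (1) therefore tends to zero. By continuity of the reflection map, the scaled workload is asymptotically constant on compact intervals.

**Marks.** Fix $M>0$ and consider the packets arriving after slot $-\lfloor Mn\rfloor$. The level of the first such packet in each stream tends to infinity in probability, so it can be ignored. The later gaps are i.i.d. and independent of the workload in slot $-\lfloor Mn\rfloor$. Since $n\lambda_i\to\infty$, the $m$th packet has position $-M+m/(n\lambda_i)+o(1)$ in probability, uniformly on compact ranges.

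The law of one level, multiplied by $n\lambda_i$, puts mass
$$n\lambda_i^2(1-\lambda_i)^{k-1}=(\nu_i+o(1))\,\Lambda\alpha_i\,(1-\lambda_i)^{k-1}$$
at $k\Lambda\alpha_i$. For bounded levels, $k\lambda_i=O(\varepsilon)$. These measures thus converge vaguely to $\nu_im_i$.

We use the Poisson limit theorem for triangular arrays [13, Prop. 3.21]. If the $\zeta_m$ in each row are i.i.d., $A\to\infty$, and $A\,\mathbb P(\zeta_1\in\cdot)\to\mu$ vaguely, then the points $(m/A,\zeta_m)$ converge to a Poisson process of intensity $ds\otimes\mu$. Apply it with $A=n\lambda_i$.

As $M$ is arbitrary, the scaled workload, cumulative work and marks converge jointly, with $W$ independent of $\mathcal P$. By Skorokhod's representation theorem, we may assume that the convergence is almost sure.

**Paths.** Put $\tau_i^n(t)=\tau_i^D(\lfloor nt\rfloor)/n$. The workload of queue $i$ differs from the work that arrived after $\tau_i^D$ by at most one packet size. Sizes are uniformly $o(n)$ on compact scaled intervals, because the limit of the cumulative work is continuous.

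If a scaled age exceeds a constant $A$, that queue therefore has scaled workload at least $r_iA-o(1)$. So the scaled ages are locally bounded, and
$$\sum_ir_i(t-\tau_i^n(t))\to W\quad\text{locally uniformly.}$$
Helly's theorem gives monotone subsequential limits $\tau_i$ satisfying (P1). Their weighted sum is $t-W$, so each is continuous and the convergence is locally uniform.

Each mark $b=(i,s,x)$ of $\mathcal P$ is a limit of packet marks. These packets have gaps $O(1/\Lambda)=o(n)$. Their scaled delivery times are bounded, since $\tau_i(t)\ge t-HW$. By a diagonal argument, we may assume that the delivery times converge to some $t_b$, for every $b$. This gives (P2).

When such a packet is delivered, each queue $j\ne i$ is either empty or has a HoL packet of no higher level. If the first case occurs infinitely often, then $\tau_j(t_b)=t_b$. Otherwise, the marks of those HoL packets lie in a compact set. Along a subsequence they converge to a mark $b'$ of $\mathcal P$. This mark has position $\tau_j(t_b)$, level at most $x$, and $t_{b'}\ge t_b$. This gives (P3). ∎

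## C PROOF OF THEOREM 8

When $\kappa=0$, the map $(s,x)\mapsto(s/W,xW)$ preserves the law of $\mathcal P$. The transformed process is thus independent of $W$, and the rescaled limit paths have workload 1. We work with $W=1$ below and in Appendix D.

### C.1 Uniqueness and Convergence

Almost surely, $\mathcal P$ has the following properties.

* **(G1)** Positions are distinct, levels are distinct, and the positions of each stream are dense.
* **(G2)** No position $s$ satisfies $\sum_{j\in S}r_j(s-s_j)=1$, where $S$ is a nonempty set of streams and the $s_j$ are positions of other marks.
* **(G3)** There is no infinite chain of marks with decreasing levels and consecutive positions within distance $H$.

The first two hold because the intensity is a multiple of Lebesgue measure. For (G3), the expected number of chains of $k$ steps from a mark of level $x$ is $(2Hx)^k/k!$, which tends to zero. This counting argument is standard for random sequential adsorption [14].

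*Passage times are distinct.* Within one stream this follows from (P2). Suppose $t_b=t_{b'}=t$, where $b=(i,s,x)$ and $b'$ is a lower mark of another stream. The only mark at position $\tau_i(t)=s$ is $b$, so (P3) for $b'$ forces $s=t$. By (P2) and (P3), every nonempty queue sits at a mark at time $t$. Then (P1) contradicts (G2).

*The limit path is unique.* Suppose two limit paths $\tau,\tilde\tau$ have different passage times. By (G3), we can choose a mark $b$ at which they differ, while they agree at all lower marks within distance $H$. Say $b$ belongs to stream $i$ and $t:=t_b<\tilde t_b$.

Let $S$ consist of $i$ and the streams that are nonempty under $\tau$ at time $t$. For $j\in S\setminus\{i\}$, (P3) gives a lower mark $b_j$ at position $\tau_j(t)$. Both this position and that of $b$ lie in $[t-H,t]$. Hence $\tilde t_{b_j}=t_{b_j}>t$.

For $t'$ slightly larger than $t$, it follows that $\tilde\tau_j(t')\le\tau_j(t)$ for all $j\in S$. Then
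$$1\ge\sum_{j\in S}r_j(t'-\tilde\tau_j(t'))>\sum_{j\in S}r_j(t-\tau_j(t))=1,$$
a contradiction. So all passage times agree. Since positions are dense, (P2) and monotonicity give $\tau=\tilde\tau$.

Set $Y_i=-r_i\tau_i(0)$. Proposition 7 and uniqueness give the stated convergence in distribution. By Fatou's lemma, $\liminf r_i\mathbb E[h_i]/n\ge\mathbb E[Y_i]$ for each $i$. By (4), $\sum_ir_i\mathbb E[h_i]/n\to1=\sum_i\mathbb E[Y_i]$. Hence each mean converges.

### C.2 Proof of (7)

Fix $i$. Define the *date* of a mark at position $s$ to be $s+1/r_i$ in stream $i$, and $s$ in any other stream. By (P1), a mark of stream $i$ is passed no later than its date. Equality holds exactly when all other queues are empty at its passage time.

Fix an origin $o$. A mark with date $o-u$, where $u>0$, is a *record at distance $u$* if it has the lowest level among marks with dates in $[o-u,o]$. Dates and levels form a unit-rate Poisson process. Its record distances are Poisson with intensity $du/u$ [13, Sec. 4.3]. Each record belongs to stream $i$ independently with probability $\nu_i$.

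*Upper bound.* We may assume $4H\eta<1$. Suppose $Y_i\ge1-\eta$, and take $o=H\eta$. Let $b$ be a mark of a stream $j\ne i$ with date $s\in(-1/2,-H\eta)$. Since $\tau_j(0)\ge-H\eta$, we have $s\le t_b<0$. Queue $i$ is nonempty at $t_b$, because
$$r_i(t_b-\tau_i(t_b))\ge r_it_b+Y_i>0.$$

By (P3), stream $i$ has a lower mark $b'$ at position $\tau_i(t_b)\le\tau_i(0)$, with $t_{b'}\ge t_b$. Its date is at least $t_{b'}\ge s$ and at most $(1-Y_i)/r_i\le o$. So $b$ is not a record.

Thus no other stream has a record at a distance in $(2H\eta,1/2)$. This event has probability $(4H\eta)^{1-\nu_i}$.

*Lower bound.* Take $o=0$ and consider three independent events:

* no other stream has a record at a distance in $[\eta/2,1]$;
* stream $i$ has a record at a distance in $[\eta/2,\eta]$;
* there is no record at a distance in $(1,1+2H]$.

Their joint probability is the left side of (7). When they occur, list the records at distances in $[\eta/2,1]$ as $b_1,\dots,b_m$, with dates $a_1<\dots<a_m$. All belong to stream $i$, and $a_m\ge-\eta$. We claim that all other queues are empty at each $t_{b_k}$, so that $t_{b_k}=a_k$.

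For $k=1$, we have $t_{b_1}\in[-1-H,0]$, so $\tau_j(t_{b_1})\in[-1-2H,0]$. No mark lower than $b_1$ has a date in this interval, and (P3) gives the claim.

If the claim holds for $k$, then $\tau_j(t_{b_{k+1}})\in[a_k,0]$ for $j\ne i$. No mark of stream $j$ in this interval is lower than $b_{k+1}$. So (P3) gives the claim for $k+1$.

Finally, $\tau_j(0)\ge a_m\ge-\eta$ for all $j\ne i$. Hence $Y_i\ge1-\eta$. ∎

## D PROOF OF THEOREM 9

We first express the distribution function as an exit probability, in the spirit of Siegmund duality [15]. In the symmetric case, the dual process is closely related to the zigzag process of [16]. We then solve the exit problem, using the memoryless overshoot of exponential jumps as in [17].

### D.1 Reduction to an Exit Problem

Define $\phi(\xi_1,\xi_2)=r_1+r_1r_2(\xi_2-\xi_1)$. By (P1),
$$\phi(\tau(t))=r_1(t-\tau_1(t))\in[0,1].$$
Fix $y\in(0,1)$, and put $s_1=-y/r_1$ and $s_2=-(1-y)/r_2$. Then $\phi(s_1,s_2)=y$.

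For $x>0$, let $b_i(x)$ be the last mark of stream $i$ before $s_i$ with level below $x$. Let $\xi_i(x)$ be its position, and set $Z(x)=\phi(\xi_1(x),\xi_2(x))$. We let $x$ *decrease* from $\infty$, where $Z=y$.

Given the history down to $x$, the level of $b_i(x)$ is uniform on $(0,x)$, and the earlier marks are an independent Poisson process. So in the time variable $-\log x$, each $\xi_i$ jumps backward at rate 1, by an exponential amount of rate $\nu_ix$. Rescale $x$ by the constant $1/(r_1r_2)$. Then $Z$ jumps up by $E_1$ at rate 1 and down by $E_2$ at rate 1, where $E_i$ is exponential with rate $\nu_ix$.

There are infinitely many jumps with $x\le1$, and each exceeds 1 with probability at least $1/e$. So $Z$ leaves $[0,1]$ almost surely, and almost surely it never hits an endpoint. Let $P(y)$ be the probability that it first leaves above 1.

Say that stream 1 *leads* at $x$ if $t_{b_1(x)}<t_{b_2(x)}$. Otherwise stream 2 leads. Recall that passage times are distinct.

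*(i) If $Y_1<y$, stream 1 leads for all large $x$.* In this case $\tau_1(0)>s_1$ and $\tau_2(0)<s_2$. Since $\xi_i(x)\uparrow s_i$ as $x\to\infty$, we get $t_{b_1(x)}<0<t_{b_2(x)}$ for large $x$. Likewise, stream 2 leads for large $x$ if $Y_1>y$.

*(ii) A jump that starts in $(0,1)$ does not change the leader.* By symmetry, consider a jump at $x$ that replaces $b_1$ by an earlier mark $b_1'$, at position $\xi_1'$. A change of leader means $t_{b_1'}<t<t_{b_1}$, where $t=t_{b_2}$. Then $\tau_1(t)\in[\xi_1',\xi_1]$ and $\tau_2(t)=\xi_2$. Thus $\phi(\tau(t))\ge\phi(\xi_1,\xi_2)>0$, and queue 1 is nonempty.

By (P3), $\tau_1(t)$ is the position of a mark with level below $x$ and passage time at least $t$. The only mark of stream 1 in $[\xi_1',\xi_1]$ with level below $x$ is $b_1'$. But $t_{b_1'}<t$, a contradiction.

*(iii) If $Z(x)>1$, stream 1 leads.* At $t=t_{b_1(x)}$ we have $\tau_1(t)=\xi_1(x)$ and $\phi(\tau(t))<Z(x)$. Hence $\tau_2(t)<\xi_2(x)$, and $t<t_{b_2(x)}$. Likewise, stream 2 leads if $Z(x)<0$.

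Together, these facts show that $Y_1<y$ forces an exit above 1, and $Y_1>y$ forces an exit below 0. Therefore
$$\mathbb P(Y_1<y)\le P(y)\le\mathbb P(Y_1\le y).\tag{11}$$

### D.2 Solution of the Exit Problem

System (8) has the form $ug'=A(u)g$, with $A$ entire. The matrix $A(0)$ has eigenvalues $0$ and $-1$, and its kernel contains $(1,1)$. The Frobenius method therefore gives a unique entire solution with $g(0)=(1,1)$. Integrating (8) in two ways gives
$$g_1(x)=\frac1x\int_0^x\big(\nu_1g_1+\nu_2e^{-\nu_2u}g_2\big)du,\qquad 1-g_1(x)=\nu_2\int_0^x\big(g_1-e^{-\nu_2u}g_2\big)\frac{du}u,\tag{12}$$
and the same identities with the indices exchanged. By the first identity, the maximum of $|g_1|$ and $|g_2|$ over $[0,x]$ cannot be attained at a positive point. Hence $|g_i|\le1$ on $[0,\infty)$.

The jump generator of $Z$ is
$$\mathcal L_xf(z)=\mathbb E[f(z+E_1)]+\mathbb E[f(z-E_2)]-2f(z).$$
Define
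$$\psi_\theta(x,z)=\Big(1-\frac\theta{\nu_1x}\Big)\Big(1+\frac\theta{\nu_2x}\Big)e^{\theta z}.$$
For $-\nu_2x<\theta<\nu_1x$, this function is positive and
$$\mathbb E[\psi_\theta(x,z+E_1)]=\Big(1+\frac\theta{\nu_2x}\Big)e^{\theta z},\qquad\mathbb E[\psi_\theta(x,z-E_2)]=\Big(1-\frac\theta{\nu_1x}\Big)e^{\theta z}.\tag{13}$$
Direct differentiation then gives $x\,\partial_x\psi_\theta=\mathcal L_x\psi_\theta$.

For real $z$, let
$$f(x,z)=\nu_2+\nu_1\nu_2\int_0^x\Big[g_1(u)e^{-\nu_1u}\psi_{\nu_1u}(x,z)-g_2(u)\psi_{-\nu_2u}(x,z)\Big]\frac{du}u.$$
The bracket vanishes at $u=0$, so the integral converges. This cancellation near $u=0$, together with (13) near $u=x$, lets us apply $\mathcal L_x$ under the integral. The bracket also vanishes at $u=x$, so differentiating in $x$ produces no boundary term. Hence $x\,\partial_xf=\mathcal L_xf$.

By (13) and (12),
$$\mathbb E[f(x,1+E_1)]=\nu_2+\nu_1(1-g_1(x))+\nu_1g_1(x)=1,$$
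$$\mathbb E[f(x,-E_2)]=\nu_2-\nu_2(1-g_2(x))-\nu_2g_2(x)=0.$$

Let $F(x,z)$ equal $f(x,z)$ for $z\in[0,1]$, equal 1 for $z>1$, and equal 0 for $z<0$. The overshoot of an exponential jump has the same exponential law. The last two displays therefore give $\mathcal L_xF=\mathcal L_xf=x\,\partial_xF$ on $[0,1]$.

Start $Z$ from $z\in(0,1)$ at a finite value $x_0$, and stop it when it exits. As $x$ decreases, $F(x,Z(x))$ is a martingale. It is bounded, because the bracket defining $f$ is $O(u+u/x)$ for $u\le x\le x_0$ and $z\in[0,1]$. By optional stopping, $f(x_0,z)$ is the probability of exiting above 1.

Finally, let $x_0\to\infty$. For the original process, $Z(x_0)\to y$, and the probability of an exit before $x_0$ tends to zero. Since $|g_i|\le1$, dominated convergence shows that $f(x_0,\cdot)$ tends to the right side of (9), locally uniformly on $(0,1)$. So $P(y)$ equals that expression. It is continuous in $y$, and (11) gives $\mathbb P(Y_1\le y)=P(y)$. ∎
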